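Claude

*Autonomous unpublished manuscript*

RESEARCH ARTICLE

# Confidence limits for the codispersion of two Gaussian fields at irregular sites: An approach without mixing conditions

We construct finite-sample confidence intervals for the kernel-weighted codispersion coefficient from one realization of a bivariate, intrinsically stationary Gaussian field. Neither mixing, ergodicity nor a sill is assumed. The layout of the $n$ sites is arbitrary, provided that one of three local conditions holds: the coordinates lie on a lattice, the variogram is a nugget plus a continuous isotropic part in dimension at least two, or it is a nugget plus a part with a given Hölder bound. A first interval has expected length within a logarithmic factor of the inverse square root of the unknown effective sample size. A second interval removes this factor for short-range fields, when the effective sample size is at least a power of $n$ and the lattice size or Hölder constant is at most a power of $n$. We also determine the cost of not knowing the dependence. Take $n$ uniform sites in a lattice of $M$ points, with balanced weights, $9\log n\le\log M\le n^{1/4}$ and $n^{-1/40}\le\alpha\le1/10$. Among intervals of level $1-\alpha$ for all Gaussian intrinsic fields, the minimax expected length over white noises is then of exact order $\{\log(1/\alpha)\log M/(n\log n)\}^{1/2}$.

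**Keywords:** Codispersion coefficient; Confidence interval; Effective sample size; Irregular sites; Variogram

**AMS Subject Classification:** 62H11; 62H20; 62G15

## 1. Introduction

The precision of a measure of association between two spatial variables depends on their autocorrelation, which must be learned from the same realization. Clifford et al. (1989) and Dutilleul (1993) dealt with this difficulty approximately, by computing an effective sample size from estimated autocovariances. For the codispersion coefficient of Matheron (1965), Rukhin and Vallejos (2008) found the limiting distribution on rectangular grids. Cuevas, Porcu and Vallejos (2013) introduced a Nadaraya-Watson version for irregular sites and proved its consistency on expanding domains under integrability conditions on fourth-order moments. They left open the construction of confidence limits and raised the question of the effective sample size.

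The available theory for variograms and covariances starts from restrictions on the dependence at long distances. This is true of the limit theorems of Hall and Patil (1994), García-Soidán (2007) and Li et al. (2008), and of the resampling theory of Bera et al. (2025) for gridded data. Marchant and Lark (2004) and Walbert et al. (2026) assess uncertainty through a fitted covariance model. The closest finite-sample work known to us is that of Siviero et al. (2022). They bound the error of the empirical variogram of an isotropic Gaussian field on a regular grid, assuming a known bound on the range, and describe the irregular case as open. Validity under general dependence has been obtained for other questions. Shift tests need only stationarity, but concern the hypothesis of independence (Harris 2020). The intervals of Müller and Watson (2022) allow irregular sites, but concern a mean and require a worst-case correlation to be specified.

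The aim of this paper is to show that, for Gaussian fields, restrictions at long distances are unnecessary. Under a mild local condition, the data provide a lower confidence bound for their own effective sample size, whatever the layout of the sites. Section 2 explains the obstacle through an example. Section 3 gives two confidence intervals for the kernel-weighted coefficient and bounds their lengths. Both use finite sets of test vectors, which are constructed in Section 4. Section 5 shows that the second interval has the optimal order for random sites on a fine lattice, and that a power of $n$ is lost when no local condition is imposed. Section 6 treats codispersion maps, and Section 7 discusses the limitations of the results.

## 2. A motivating example

Cuevas et al. (2013) studied tree height, basal area, elevation and slope at 468 plots of *Pinus radiata*, and estimated variances by resampling six spatial blocks. That approach relies on weak dependence between blocks, which is doubtful for a variable such as elevation. One may hope to detect harmful dependence in the data. The following field shows why this is delicate:

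$$A(s)=\frac{W(s)}{\sqrt2}+\frac1{\sqrt J}\sum_{j=1}^J\sqrt{E_j}\,\cos(\omega_j\cdot s+\phi_j).\tag{1}$$

Here $W$ is standard Gaussian white noise, the $E_j$ are standard exponential, the $\phi_j$ are uniform on $[0,2\pi]$, and all are independent. For fixed frequencies $\omega_j$, the field is stationary and Gaussian.

The amplitudes are drawn only once. Hence the empirical semi-variogram typically has an error of order $J^{-1/2}$, however many sites are observed. On a complete grid with $n\gg J$, the waves produce conspicuous peaks in the periodogram. Irregular sites distinguish far more frequencies and so produce far more spurious peaks, among which the waves can hide. The data then look like white noise, and an interval of length $n^{-1/2}$ is too short. We shall measure exactly how much can be hidden in this way.

## 3. Definitions and main results

We write $|\cdot|$ for Euclidean norm, cardinality or length, and $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ for the trace, Frobenius and operator norms. The positive semidefinite order is denoted by $\preceq$. Unless stated otherwise, the positive constants $c,C$ depend at most on the dimension $d$. We assume the following.

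- **(A1)** The field $Z=(X,Y)^T$ on $\mathbb R^d$ is Gaussian and intrinsically stationary. That is, its increments have mean zero, and $\Gamma(k)=\frac12\mathrm{Cov}\{Z(s+k)-Z(s)\}$ does not depend on $s$.
- **(A2)** The sites $s_1,\dots,s_n$, $n\ge2$, are fixed and distinct. Positive nonrandom weights $w_e$, summing to one, are attached to $N$ pairs $e=(i,j)$, $i<j$, with lags $k_e=s_i-s_j$. The matrix $\Gamma_w=\sum_ew_e\Gamma(k_e)$ is nonsingular.

Random sites independent of $Z$ are covered by conditioning. For a positive definite $2\times2$ matrix $G$, put $\rho(G)=G_{12}/\sqrt{G_{11}G_{22}}$. The codispersion at lag $k$ is $\rho(\Gamma(k))$. It is estimated by $\widehat\rho=\rho(\widehat\Gamma)$, where

$$\widehat\Gamma=\frac12\sum_{e=(i,j)}w_e\{Z(s_i)-Z(s_j)\}\{Z(s_i)-Z(s_j)\}^T.$$

The choice $w_e\propto K((k-k_e)/h)+K((k+k_e)/h)$, with $K\ge0$, gives the Nadaraya-Watson estimator with a common bandwidth $h$. Equal weights give Matheron's estimator. Our target is $\rho_w=\rho(\Gamma_w)$, which is the codispersion at $k$ when all the lags equal $\pm k$. Smoothing bias is considered in Section 6.

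For $a\in\mathbb R^2$, let $x_a\in\mathbb R^N$ have entries $\sqrt{w_e/2}\;a^T\{Z(s_i)-Z(s_j)\}$ and covariance matrix $\Sigma_a$. Then $|x_a|^2=a^T\widehat\Gamma a$ and $\operatorname{tr}\Sigma_a=a^T\Gamma_wa$. Define

$$\nu=\min_{a\ne0}\frac{(\operatorname{tr}\Sigma_a)^2}{\|\Sigma_a\|_2^2},\qquad \nu_*=\min_{a\ne0}\frac{\operatorname{tr}\Sigma_a}{\|\Sigma_a\|_\infty},\qquad 1\le\nu_*\le\nu\le n.$$

We call $\nu$ the effective sample size. It is the smallest number of degrees of freedom, in the sense of Satterthwaite (1946), of the variables $a^T\widehat\Gamma a$, whose largest relative standard deviation is exactly $\sqrt{2/\nu}$. By short-range dependence we mean that $\nu_*$ and $\nu$ have the same order.

**Definition 3.1:** *Let $\mathcal A$ be a finite set of unit vectors in $\mathbb R^N$, and put*

$$\mathcal C=\Big\{\sum_{v\in\mathcal A}c_vvv^T:c_v\ge0\Big\},\qquad\Lambda=\log(2n|\mathcal A|).$$

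*The set $\mathcal A$ is a dictionary for a class of fields if, for every field in the class and every $a$, some $B\in\mathcal C$ satisfies $\|B-\Sigma_a\|_1\le\operatorname{tr}\Sigma_a/(100n)$.*

Theorem 4.1 provides dictionaries with logarithmic $\Lambda$ for very large classes. Our intervals are symmetric on Fisher's scale:

$$I(r)=\Big[\frac{\widehat\rho-r}{1-r\widehat\rho},\ \frac{\widehat\rho+r}{1+r\widehat\rho}\Big]\quad(0\le r<1),\qquad I(r)=[-1,1]\quad(r\ge1).$$

We set $r=1$ if $\widehat\Gamma$ is singular. In all cases $|I(r)|\le2r$.

Let $\widehat\Sigma_a$ be the Frobenius projection of $x_ax_a^T$ on $\mathcal C$. This is a nonnegative least squares fit, in the spirit of Shapiro and Botha (1991). It need not be close to $\Sigma_a$, but its norm is rarely much too small. Put

$$\widehat\nu=\inf_{a\ne0}\frac{|x_a|^4}{\|\widehat\Sigma_a\|_2^2},\qquad r_1=\frac{700}{\alpha^{5/2}\sqrt{\widehat\nu}}.$$

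**Theorem 3.2:** *Assume (A1)–(A2), let $0<\alpha<1$, and let $\mathcal A$ be a dictionary for a class containing $Z$. Then*

$$P\{\rho_w\in I(r_1)\}\ge1-\alpha,\qquad \mathbb E|I(r_1)|\le C\alpha^{-5/2}\frac{\Lambda}{\sqrt\nu}.$$

Thus one interval adapts, up to the factor $\Lambda$, to every strength of dependence in the class. No distinction is needed between infill and increasing-domain sampling.

The second interval improves the dependence on $\Lambda$ and on $\alpha$. For a finite set $\mathcal V$ of unit vectors, let

$$R(\mathcal V)=\max_{v\in\mathcal V}\max_{a\neq0}\frac{\langle v,x_a\rangle^2}{|x_a|^2}.$$

This is an analogue of the statistic of Fisher (1929) for hidden periodicities. Let $t=\log(12/\alpha)$, and fix an integer $m\ge4t^2$. With the nonrandom set $\mathcal U_m$ of Proposition 4.2, put

$$r_2=30\sqrt{\frac{t\,R(\mathcal A)}{\log m}}+\frac{2100\,t\sqrt m}{\alpha^2}\,R(\mathcal U_m).$$

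**Theorem 3.3:** *Under the assumptions of Theorem 3.2, for every integer $m\ge4t^2$ we have $P\{\rho_w\in I(r_2)\}\ge1-\alpha$ and*

$$\mathbb E|I(r_2)|\le C\sqrt{\frac{t\,\Lambda}{\nu_*\log m}}+C\,\frac{t\,m^{5/2}\Lambda^2}{\alpha^2\nu_*}.\tag{2}$$

If $\Lambda$ is of order $\log n$ and $m$ is a small power of $n$, the logarithms in the first term cancel.

The proofs also give confidence limits for the two semi-variograms and the cross-variogram. For $r=r_1$ or $r=r_2$, with probability at least $1-\alpha$, either $r\ge1$ or

$$(1-r)^2\,\widehat\Gamma\preceq\Gamma_w\preceq(1-r)^{-2}\,\widehat\Gamma.\tag{3}$$

An inequality from the preprint of Letwin (2026) extends the first interval to a nonparametric family of distributions. No other result here depends on that preprint.

**Proposition 3.4:** *Theorem 3.2 remains true if Gaussianity in (A1) is replaced by log-concavity of the joint law of the observed increments, provided that $700$ is replaced by a suitable universal constant and $\Lambda$ by $\Lambda^2$ in the length bound.*

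All proofs are collected in Appendix A.

## 4. Dictionary selection

### 4.1. *Dictionaries for the Variogram*

Let $\Delta$ be the diameter of the set of sites. A nugget is a semi-variogram that is constant away from the origin. Each of the following conditions defines a class of fields.

- **(H1)** The sites belong to $\eta\mathbb Z^d$ for a given $\eta>0$, and $\Gamma$ is arbitrary.
- **(H2)** We have $d\ge2$, and $\Gamma$ is a nugget plus a continuous isotropic matrix semi-variogram.
- **(H3)** For given $L\ge1$ and $0<\beta\le2$, $\Gamma$ is a nugget plus a continuous matrix semi-variogram $\Gamma_c$ with $\Gamma_c(k)\preceq L(|k|/\Delta)^\beta\,\Gamma_w$ for $|k|\le\Delta$.

**Theorem 4.1:** *For any sites and weights as in (A2), these classes have dictionaries satisfying, respectively,*

$$\Lambda\le C\log(n\Delta/\eta),\qquad\Lambda\le C\log n,\qquad\Lambda\le C\beta^{-1}\log(nL).$$

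None of the conditions bounds the range of dependence. Under (H1) the sites may occupy an arbitrarily small and irregular part of the lattice. Under (H2) the bound does not depend on their positions at all.

### 4.2. *Dictionaries for Dominant Eigenvectors*

If $\Sigma_a$ has no dominant eigenvalue, $R(\mathcal A)$ is a maximum over many nearly independent terms. This explains the divisor $\log m$ in $r_2$. A dominant eigenvalue must be detected separately, and for general sites its eigenvector need not resemble any member of $\mathcal A$. The next result shows that there are nevertheless few such eigenvectors.

**Proposition 4.2:** *Let $\mathcal A$ be any finite set of unit vectors, with $\mathcal C$ and $\Lambda$ as in Definition 3.1, and let $m\ge1$. There is a set $\mathcal U_m$ of unit vectors with*

$$\log|\mathcal U_m|\le Cm^2\Lambda^2$$

*and the following property. If $|u|=1$ and $Bu=u$ for some $B\in\mathcal C$ with $\|B\|_2^2\le3m$ and $\operatorname{tr}B\le2n$, then $\langle u,u'\rangle\ge1/2$ for some $u'\in\mathcal U_m$.*

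Approximating $u$ directly by sampled members of $\mathcal A$, as in Maurey's method (Pisier 1981), gives the useless bound $Cn\Lambda$. We instead use a short sample as a fingerprint of $u$. This idea is adapted from the lower bound for simultaneous message protocols of Babai and Kimmel (1997).

## 5. Optimal length

Let the sites be independent, uniform on $\{1,\dots,\lambda\}^d$ and independent of $Z$, and put $M=\lambda^d$. Fix a rule that assigns weights to the sites. Call it *balanced* if, for a constant $C_0$,

$$P\Big(\max_i\sum_{e\ni i}w_e\le C_0/n\Big)\ge1-1/n.$$

By Bernstein's inequality, the product Epanechnikov weights are balanced for large $n$ if $h\ge2$, $|k|+h\le\lambda/2$ and $n(h/\lambda)^d/\log n\to\infty$.

An interval computed from the sites and all the observations is *honest* if it covers $\rho_w$ with probability at least $1-\alpha$ for every field satisfying (A1) with $\Gamma(k)$ nonsingular for $k\ne0$. The probability includes the randomness of the sites. If two sites coincide, the interval is set to $[-1,1]$ and counted as covering. Define

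$$\mathcal L=\inf_{I\text{ honest}}\ \sup_{Z\text{ white noise}}\mathbb E|I|,$$

where the supremum is over nondegenerate bivariate Gaussian white noises.

**Theorem 5.1:** *Let the weights be balanced, let $n^{-1/40}\le\alpha\le1/10$, and let $n\ge n_0$. Here $n_0,c,C$ depend only on $d$ and $C_0$.*

*(i) If $9\log n\le\log M\le n^{1/4}$, then*

$$c\sqrt{\frac{\log(1/\alpha)\,\log M}{n\log n}}\le\mathcal L\le C\sqrt{\frac{\log(1/\alpha)\,\log M}{n\log n}}.$$

*The upper bound is attained by $I(r_2)$ with the dictionary for (H1) and $m=\lceil n^{1/40}\rceil$.*

*(ii) If the sites are instead uniform on a solid cube, then $\mathcal L\ge c\,n^{-1/4}(\log n)^{-3/2}$.*

An analyst who knew the observations to be independent would obtain length of order $\{\log(1/\alpha)/n\}^{1/2}$. In the setting of (i), not knowing the dependence therefore costs a factor of order $(\log M/\log n)^{1/2}$, which is bounded exactly when $M$ is polynomial in $n$. Part (ii) shows that some condition like (H1)–(H3) is necessary.

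## 6. An application to codispersion maps

A codispersion map displays $\widehat\rho$ at $p$ lags, each with its own weights and dictionary.

**Corollary 6.1:** *Fix $A_0>0$ and $0<\varepsilon\le1$. Suppose that the assumptions of Theorem 3.2 hold at each lag with $\Lambda\le A_0\log n$, and that $\alpha/p\ge n^{-\varepsilon/10}$. Compute each $I(r_2)$ with $\alpha/p$ in place of $\alpha$ and with $m=\lceil n^{\varepsilon/10}\rceil$. For $n\ge n_0(A_0,\varepsilon)$, the intervals cover their targets simultaneously with probability at least $1-\alpha$. At every lag where $\nu_*\ge n^\varepsilon$,*

$$\mathbb E|I(r_2)|\le C(A_0,\varepsilon)\sqrt{\log(12p/\alpha)/\nu_*}.$$

Under (H2) the condition on $\Lambda$ holds for every configuration of sites. The condition on $\nu_*$ affects only the length.

As an example, consider a domain of side $\lambda$. Suppose that increments are uncorrelated when their midpoints are more than $R_0$ apart, that $\Gamma(k_e)\preceq2\Gamma_w$ for all $e$, and that the pairs with midpoint in any ball of radius $R_0$ have total weight at most $C_0\lambda^{-d}$. Schur's test, with the vector $(\sqrt{w_e})$, gives $\nu_*\ge\lambda^d/(2C_0)$. If $\lambda$ grows as a power of $n$, the corollary gives length $O(\lambda^{-d/2})$ at a fixed lag and level. This corresponds to the variance term $\lambda^{-d}$ in Theorem 3.1 of Cuevas et al. (2013).

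Finally, suppose that a bias bound $(1-b)\Gamma(k)\preceq\Gamma_w\preceq(1+b)\Gamma(k)$ is known. Then $I(r_1+b)$ and $I(r_2+b)$ each cover the unsmoothed coefficient $\rho(\Gamma(k))$ at the stated level, by inequality (5) in the Appendix.

## 7. Discussion and conclusions

For Gaussian fields satisfying one of (H1)–(H3), the intrinsic hypothesis suffices for finite-sample inference on the weighted variograms and codispersion. The effective sample size can be bounded from the data, and for short-range fields, under the conditions of Corollary 6.1, this costs only a constant factor.

The results have several limitations. The numerical constants are far too large for a survey of a few hundred plots, we have no efficient algorithm for $\mathcal U_m$, and no simulations were performed. We do not know the best possible factor in Theorem 3.2 for long-range fields. The benchmark $\nu$ refers to the most dependent linear combination of $X$ and $Y$, so shorter intervals may exist when only one variable is strongly autocorrelated.

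Some distributional assumption is unavoidable, for the reason given by Bahadur and Savage (1956). Replacing a field, with very small probability, by a white noise of enormous variance can move its codispersion anywhere in $(-1,1)$ while hardly changing the law of the data. Whether Theorem 3.3 extends to log-concave fields remains open.

## Appendix A. Proofs of the results in Sections 3–6

### Preliminary facts

Let $x\sim N(0,\Sigma)$ with $\operatorname{tr}\Sigma=1$. Write $Q=|x|^2$, $\kappa=\|\Sigma\|_2$ and $\mu=\|\Sigma\|_\infty$, so that $\mu\le\kappa\le1$. We use four standard facts.

- **(G1)** $\mathrm{Var}\,Q=2\kappa^2$, and $P(|Q-1|>2\kappa\sqrt t+2\mu t)\le2e^{-t}$ (Laurent and Massart 2000, Lemma 1).
- **(G2)** A nonnegative quadratic form $q$ in $x$ with positive mean satisfies $P(q\le\epsilon\,\mathbb Eq)\le\sqrt{e\epsilon}$. To see this, use $\mathbb Ee^{-sq}\le(1+2s\mathbb Eq)^{-1/2}$ and Markov's inequality with $s=1/(2\epsilon\,\mathbb Eq)$.
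- **(G3)** Standard normal variables, dependent or not, satisfy $\mathbb E\max_{j\le p}\xi_j^2\le4\log(2p)$. This follows from $\mathbb Ee^{\xi^2/4}=\sqrt2$ and Jensen's inequality.
- **(G4)** For standard normal $\xi$ and $y\ge0$, $P(|\xi|\le y)\le\min\{y,(1-e^{-y^2})^{1/2}\}$. The second bound comes from enclosing a square in a disc. It implies $P(\xi>y)\ge e^{-y^2}/4$.

If $\Sigma=\Sigma_a$, its rank is at most $n$, so $\mu\ge1/n$. Definition 3.1 then provides

$$B=\sum_{v\in\mathcal A}c_vvv^T\in\mathcal C,\qquad\|B-\Sigma\|_1\le\mu/100.\tag{4}$$

Put $H=\Gamma_w^{-1/2}\widehat\Gamma\,\Gamma_w^{-1/2}$. Choose $a_1,a_2,a_3$ so that $\Gamma_w^{1/2}a_j$ is the unit vector at angle $j\pi/3$. Then $Q_j=|x_{a_j}|^2$ has mean one.

**Lemma A.1:** *If $0\le r<1$ and $|Q_j-1|\le rQ_j/2$ for $j=1,2,3$, then $\rho_w\in I(r)$ and (3) holds.*

*Proof.* Write the eigenvalues of $H$ as $\bar Q(1\pm\epsilon)$ with $\epsilon\ge0$. For some $\psi$ we have $Q_j=\bar Q\{1+\epsilon\cos(\psi+2\pi j/3)\}$. The three cosines sum to zero and have range at least $3/2$. Therefore

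$$\tfrac32\bar Q\epsilon\le Q_{\max}-Q_{\min}\le\tfrac r2(Q_{\max}+Q_{\min})\le\tfrac32\bar Qr,$$

and $\epsilon\le r$. Also $(1+r/2)^{-1}\le\bar Q\le(1-r/2)^{-1}$, which gives (3).

The first assertion now follows from a form of Wielandt's inequality. If $G_0,G_1$ are positive definite and $G_0^{-1}G_1$ has eigenvalues proportional to $1\pm\epsilon$, then

$$|\operatorname{artanh}\rho(G_1)-\operatorname{artanh}\rho(G_0)|\le\operatorname{artanh}\epsilon.\tag{5}$$

To prove it, note that

$$2|\operatorname{artanh}\rho(G)|=\sup_{y>0}\left|\log\frac{(1,y)G(1,y)^T}{(1,-y)G(1,-y)^T}\right|.$$

Along the path $G_s=G_0^{1/2}(G_0^{-1/2}G_1G_0^{-1/2})^sG_0^{1/2}$, each logarithm is Lipschitz in $s$ with constant $2\operatorname{artanh}\epsilon$. Hence $|\operatorname{artanh}\rho(G_s)|$ is Lipschitz with constant $\operatorname{artanh}\epsilon$. This proves (5) when the two correlations have the same sign. Otherwise, split the path at a zero of $\rho(G_s)$. ∎

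To prove coverage, it is therefore enough to show that, for each fixed $a$ with $\operatorname{tr}\Sigma_a=1$,

$$P(r<1,\ |Q-1|>rQ/2)\le\alpha/3.\tag{6}$$

**Lemma A.2:** *The event $\mathcal G=\{\widehat\Gamma\succeq\Gamma_w/2\}$ has probability at least $1-32/\nu$. If $S$ is the square of a seminorm and $\mathbb ES(x_a)\le s\operatorname{tr}\Sigma_a$ for all $a$, then*

$$\mathbb E\Big[1_{\mathcal G}\max_{a\ne0}S(x_a)/|x_a|^2\Big]\le4s.$$

*Proof.* For each unit vector $z$, $\mathrm{Var}(z^THz)\le2/\nu$. The off-diagonal entry of $H$ is half the difference of two such forms. Thus $\mathbb E\|H-I_2\|_2^2\le8/\nu$, and Markov's inequality gives the first assertion.

Let $b_1,b_2$ be the columns of $\Gamma_w^{-1/2}$. If $a^T\Gamma_wa=1$, the Cauchy-Schwarz inequality gives $S(x_a)\le S(x_{b_1})+S(x_{b_2})$, while $|x_a|^2\ge1/2$ on $\mathcal G$. Taking expectations completes the proof. ∎

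### Proof of Theorem 3.2

Since $\mathcal C$ is a closed convex cone, $\|\widehat\Sigma_a\|_2=T(x_a)$, where

$$T(x)=\max\{x^TB'x:B'\in\mathcal C,\ \|B'\|_2\le1\}.$$

The function $T$ is the square of a seminorm. Fix $a$ with $\operatorname{tr}\Sigma_a=1$.

*Coverage.* With $B$ as in (4), $T(x)$ dominates the nonnegative quadratic form $x^TBx/\|B\|_2$. Its mean is at least $0.99\kappa^2/(1.01\kappa)\ge0.98\kappa$. By (G2) and Chebyshev's inequality, each of the bounds

$$T(x)\ge\frac{0.98\,\alpha^2\kappa}{36e},\qquad|Q-1|\le\kappa\sqrt{12/\alpha}$$

fails with probability at most $\alpha/6$. Together they give $|Q-1|\le350\alpha^{-5/2}T(x)\le r_1Q/2$. This proves (6).

*Length.* Let $\zeta$ be the maximum of $\langle v,x\rangle^2/(v^T\Sigma v)$ over those $v\in\mathcal A$ with $v^T\Sigma v>0$. For the other $v$, $\langle v,x\rangle=0$ almost surely. Every $B'=\sum c'_vvv^T\in\mathcal C$ then satisfies

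$$x^TB'x\le\zeta\sum_vc'_v\,v^T\Sigma v=\zeta\operatorname{tr}(B'\Sigma)\le\zeta\kappa\|B'\|_2.$$

By (G3), $\mathbb ET(x)\le4\Lambda\nu^{-1/2}$. Lemma A.2 gives $\mathbb E[1_{\mathcal G}\widehat\nu^{-1/2}]\le16\Lambda\nu^{-1/2}$. The result follows from

$$\mathbb E|I(r)|\le64/\nu+2\,\mathbb E[1_{\mathcal G}\,r].\tag{7}$$

∎

### Proof of Theorem 3.3

Fix $a$ with $\operatorname{tr}\Sigma_a=1$. By (G1), outside an event of probability $\alpha/6$,

$$|Q-1|\le2\kappa\sqrt t+2\mu t.\tag{8}$$

*Case 1: $\kappa^2>2m\mu^2$.* We use a sequential form of Sudakov's minoration. Suppose that $v_1,\dots,v_{j-1}\in\mathcal A$ have been chosen, with $j\le m$. Let $\Pi$ be the projection on the orthogonal complement of $\Sigma^{1/2}v_1,\dots,\Sigma^{1/2}v_{j-1}$. By (4),

$$\sum_vc_v|\Pi\Sigma^{1/2}v|^2=\operatorname{tr}(\Pi\Sigma^{1/2}B\Sigma^{1/2})\ge\kappa^2-(m-1)\mu^2-\frac{\mu^2}{100}\ge\frac{\kappa^2}2.$$

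Since $\sum c_v\le1.01$, some $v_j\in\mathcal A$ has $|\Pi\Sigma^{1/2}v_j|^2\ge\kappa^2/3$. This quantity is the conditional variance of $\langle v_j,x\rangle$ given the preceding inner products.

The Gaussian probability of a symmetric interval is largest when the mean is zero. Conditioning successively and applying (G4) with $y^2=\frac12\log m$, we obtain

$$P\Big(\max_{j\le m}\langle v_j,x\rangle^2\le\frac{\kappa^2\log m}6\Big)\le(1-m^{-1/2})^{m/2}\le e^{-\sqrt m/2}\le\frac\alpha{12}.$$

Outside this event, $\kappa^2\le6R(\mathcal A)Q/\log m$. Because $m\ge4t^2$, the right side of (8) is at most $3\kappa\sqrt t$. Hence $|Q-1|\le(r_2/4)\sqrt Q$. If $r_2<1$, this forces $Q\ge1/4$, and so $|Q-1|\le r_2Q/2$.

*Case 2: $\kappa^2\le2m\mu^2$.* By (4), $\|B\|_\infty\ge0.99\mu$. The matrix $B/\|B\|_\infty$ thus has squared Frobenius norm at most $3m$ and trace at most $2n$. Apply Proposition 4.2 to a leading eigenvector. It provides a nonrandom $u'\in\mathcal U_m$ with

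$$u'^T\Sigma u'\ge\|B\|_\infty/4-\mu/100\ge\mu/5.$$

By (G4), outside an event of probability $\alpha/6$,

$$\mu\le180\alpha^{-2}\langle u',x\rangle^2\le180\alpha^{-2}R(\mathcal U_m)Q.$$

Then (8) gives $|Q-1|\le4t\sqrt{2m}\,\mu\le r_2Q/2$.

This proves (6) in both cases. For the length, (G3) and Lemma A.2 give $\mathbb E[1_{\mathcal G}R(\mathcal V)]\le16\log(2|\mathcal V|)/\nu_*$. Apply this to $\mathcal A$ and $\mathcal U_m$, and use Jensen's inequality and (7). ∎

### Proof of Proposition 3.4

The proof of Theorem 3.2, including Lemma A.2, used Gaussianity only through the variance in (G1) and through (G2) and (G3). Linear images of log-concave vectors are log-concave, so the following substitutes are available.

- For a centred log-concave vector $\xi$ with identity covariance and a symmetric matrix $G$, $\mathrm{Var}(\xi^TG\xi)\le8\|G\|_2^2$ (Letwin 2026, Theorem 1.2). On the range of $\Sigma$ this gives $\mathrm{Var}\,Q\le8\kappa^2$.
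- A quadratic polynomial $q$ in a log-concave vector, with $\mathbb E|q|>0$, satisfies $P(|q|\le\epsilon\,\mathbb E|q|)\le C\sqrt\epsilon$ (Carbery and Wright 2001, Theorem 8).
- A standardized log-concave variable satisfies $P(|\xi|>y)\le Ce^{-cy}$ (Borell 1974). Thus (G3) holds with $C\log^2(2p)$ on the right.

All these constants are universal, and the rest of the proof is unchanged. ∎

### Proof of Theorem 4.1

For a scalar semi-variogram $\gamma$ and pairs $e=(i,j)$, $f=(i',j')$, put

$$\Sigma(\gamma)_{ef}=\tfrac12\sqrt{w_ew_f}\,\{\gamma(s_i-s_{j'})+\gamma(s_j-s_{i'})-\gamma(s_i-s_{i'})-\gamma(s_j-s_{j'})\}.$$

This matrix is positive semidefinite and linear in $\gamma$, and $\Sigma_a=\Sigma(a^T\Gamma a)$. Let $\Omega$ be the characteristic function of the uniform distribution on the unit sphere. We consider two families of generators:

- plane waves $1-\cos(\omega\cdot k)$, with $\omega\in[-\pi/\eta,\pi/\eta]^d$ and $\eta\le\Delta$;
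- spherical waves $1-\Omega(rk)$, with $r>0$ and $d\ge2$.

Given $0<\delta<1$, we shall divide each parameter set into cells with the following property.

**(F)** On each cell, $\Sigma(\gamma)_{ef}=y_ey_fG_{ef}$. The vector $y$ stays in a fixed subspace of dimension at most $d+1$. Moreover $|G_{ef}|\le2$, $G_{ee}\ge c$, and each $G_{ef}$ varies by at most $C\delta$.

*Plane waves.* If $o_e$ is the midpoint of the pair $e$, then

$$\Sigma(\gamma)_{ef}=2\sqrt{w_ew_f}\,\sin(\omega\cdot k_e/2)\sin(\omega\cdot k_f/2)\cos\{\omega\cdot(o_e-o_f)\}.$$

Use at most $\{C\Delta/(\eta\delta)\}^d$ cells of diameter at most $\delta/\Delta$. On each, choose integers $p_e$ so that $z_e=\omega\cdot k_e/2-\pi p_e$ stays in $[-2,2]$. Then (F) holds with

$$y_e=(-1)^{p_e}\sqrt{w_e}\,z_e,\qquad G_{ef}=2\,\frac{\sin z_e}{z_e}\,\frac{\sin z_f}{z_f}\cos\{\omega\cdot(o_e-o_f)\},$$

because $y$ is an affine function of $\omega$.

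*Spherical waves.* Put $y_e=\sqrt{w_e}\min(1,r|k_e|)$. Then $G_{ee}=\{1-\Omega(rk_e)\}/\min(1,r|k_e|)^2\ge c$, since $d\ge2$. Cut the $r$ axis at the points $1/|k_e|$. On each of the resulting intervals, $y$ lies in a fixed plane and the set of short pairs, those with $r|k_e|\le1$, is fixed.

A difference across a short pair, divided by $r|k_e|$, is the average of a directional derivative along its segment. Hence $2G_{ef}$ is a signed sum of at most four terms $\mathbb Eg(rz)$. Here $g$ is $\Omega$ or a derivative of order at most two along unit vectors. The law of $z$ is fixed on the interval, and its support has diameter at most $2/r$.

Each such $g$ is bounded by one and is 1-Lipschitz. Also $|g(z)|\le C|z|^{-1/2}$, because the Fourier transform of a smooth density on the sphere is $O(|z|^{-(d-1)/2})$ (Stein 1993, Chapter VIII).

Let $\bar z$ be the largest norm in the support of $z$. Where $r\bar z\ge\delta^{-2}+2$, the term has absolute value at most $C\delta$. Elsewhere it is 1-Lipschitz as a function of $r\bar z$, so $C\delta^{-3}$ further cuts reduce its oscillation to $\delta$. If $\bar z=0$, it is constant. Doing this for every term gives (F) with at most $CN^3\delta^{-3}$ cells.

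*The dictionary.* Discard generators with $y=0$, for which $\Sigma(\gamma)=0$. The normalized matrix $\Sigma(\gamma)/\operatorname{tr}\Sigma(\gamma)$ has entries $y_ey_fG_{ef}/\sum_gy_g^2G_{gg}$. Split each cell into at most $(C/\delta)^{d+1}$ classes on which $y/|y|$ varies by at most $\delta$. By (F), normalized matrices in one class differ by at most $C\delta$ in each entry, and hence by at most $CN^2\delta$ in trace norm.

Take $\delta=c/(nN^2)$, so that this distance is at most $1/(200n)$. Let $\mathcal A$ consist of an eigenbasis of one matrix from each class, together with an eigenbasis of the matrix of a nugget. Since $N\le n^2$, we get $\Lambda\le C\log(n\Delta/\eta)$ for plane waves and $\Lambda\le C\log n$ for spherical waves. Every generator, and the nugget, satisfies

$$\min_{B\in\mathcal C}\|B-\Sigma(\gamma)\|_1\le\operatorname{tr}\Sigma(\gamma)/(200n).\tag{9}$$

This inequality is preserved by nonnegative linear combinations and by limits.

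*The three classes.* We use the classical spectral representations (Chilès and Delfiner 1999, Chapter 2). For a semi-variogram $\gamma$, the function $e^{-\epsilon\gamma}$ is positive definite. Under (H1), $(1-e^{-\epsilon\gamma})/\epsilon$ therefore agrees on $\eta\mathbb Z^d$ with a mixture of plane waves. Under (H2), for the continuous part of $\gamma$, it is a mixture of spherical waves. Letting $\epsilon\to0$ gives (9) in both cases.

Under (H3), put $\tau=a^T\Gamma_wa$ and use plane waves with $\eta=\Delta(800dnL)^{-1/\beta}$. We have

$$a^T\Gamma_c(k)a=k^TSk+\int\{1-\cos(\omega\cdot k)\}F(d\omega)$$

with $S\succeq0$ and $F\ge0$. The quadratic term is a limit of nonnegative combinations of plane waves with small frequencies.

The average of $1-\cos(\omega_jy)$ over $y\in[0,\eta]$ exceeds $1/2$ when $|\omega_j|>\pi/\eta$. Hence $F$ has mass at most $2dL(\eta/\Delta)^\beta\tau$ outside the frequency cube. That part contributes to $\Sigma_a$ a positive semidefinite matrix with trace at most $4dL(\eta/\Delta)^\beta\tau=\tau/(200n)$. The remainder satisfies (9), which proves the third bound. ∎

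### Proof of Proposition 4.2

For each eligible $u$, fix a corresponding matrix $B=\sum c_vvv^T$. Then

$$u=\sum_vc_v\langle v,u\rangle v,\qquad\sum_vc_v\langle v,u\rangle^2=1,\qquad\sum_vc_v\le2n.$$

*A random vector with mean $u$.* When $\langle v,u\rangle\ne0$, let $j_v$ be the integer with the sign of $\langle v,u\rangle$ and with

$$|j_v|=\big\lceil2\min(|\langle v,u\rangle|^{-1},\sqrt{2n})\big\rceil.$$

Put $p_v=c_v\langle v,u\rangle/j_v\ge0$. By the Cauchy-Schwarz inequality,

$$\sum_vp_v\le\frac12\sum_vc_v\Big(\langle v,u\rangle^2+\frac{|\langle v,u\rangle|}{\sqrt{2n}}\Big)\le1.$$

Let $V_u$ equal $j_vv$ with probability $p_v$, and zero with the remaining probability. Since $j_v\langle v,u\rangle\le3$,

$$\mathbb EV_u=u,\qquad\mathbb EV_uV_u^T\preceq3B.$$

All these vectors take values in one finite set,

$$\mathcal W=\{jv:v\in\mathcal A,\ j\in\mathbb Z,\ |j|\le3\sqrt{2n}\},\qquad\log(2|\mathcal W|)\le C\Lambda.$$

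*Truncation.* Let $V,V'$ be independent and distributed as $V_u,V_{u'}$, where $u'$ is eligible, with matrix $B'$, and may equal $u$. Then

$$\mathbb E\langle V,V'\rangle^2\le9\operatorname{tr}(BB')\le27m.$$

Let $\psi(y,z)$ be $\langle y,z\rangle$ clipped to $[-b,b]$, with $b=54m$. The inequality $(|s|-b)_+\le s^2/(4b)$ gives

$$|\langle u,u'\rangle-\mathbb E\psi(V,V')|\le1/8.\tag{10}$$

*Fingerprints.* Put $f_u(z)=\mathbb E\psi(V_u,z)$, and let $q$ be the least integer exceeding $128b^2\log(2|\mathcal W|)$. Apply Hoeffding's inequality to $q$ independent copies of $V_u$, and take a union bound over $z$. It follows that some list $(y_1,\dots,y_q)\in\mathcal W^q$ satisfies

$$\max_{z\in\mathcal W}\Big|f_u(z)-\frac1q\sum_{i=1}^q\psi(y_i,z)\Big|\le\frac18.$$

Assign one such list to each $u$. If $u$ and $u'$ receive the same list, then $|f_u-f_{u'}|\le1/4$ on $\mathcal W$. Using (10) twice,

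$$\langle u,u'\rangle\ge\mathbb Ef_u(V_{u'})-\tfrac18\ge\mathbb Ef_{u'}(V_{u'})-\tfrac38\ge\tfrac12.$$

Let $\mathcal U_m$ contain one eligible vector for each list that occurs. Then $\log|\mathcal U_m|\le q\log|\mathcal W|\le Cm^2\Lambda^2$. ∎

### Proof of Theorem 5.1

*Upper bound.* For white noise, the nonzero eigenvalues of $\Sigma_a/\operatorname{tr}\Sigma_a$ are those of half the Laplacian of the graph with edge weights $w_e$. They are at most $\max_i\sum_{e\ni i}w_e$. Thus, outside an event of probability $1/n+n^2/M$, the sites are distinct and $\nu_*\ge n/C_0$.

Theorem 4.1 gives $\Lambda\le C\log M$. With $m=\lceil n^{1/40}\rceil$, we have $m\ge4t^2$ for large $n$, and the first term of (2) has the required order. The second term, divided by this order, is at most $Cn^{1/16+1/20+3/8-1/2}\log n$, which tends to zero.

For the lower bounds we use the field (1). The mechanism resembles the undetectability of a sparse regression when the noise variance is unknown (Ingster et al. 2010). By our convention on coincident sites, we may treat white noise values as independent across the indices $i$. Until the last step, frequencies are uniform on $[-\pi,\pi]^d$, and we assume only that $9\log n\le\log M\le\sqrt n/\log^2n$.

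*Step 1: one wave can be hidden.* Let $0\le b\le1$. We compare the joint law of the sites and the variables $\xi_i+\sqrt b\cos(\omega\cdot s_i+\phi)$ with that of the sites and the variables $\sqrt{1+b/2}\,\xi_i$. Here the $\xi_i$ are independent standard normal variables, and $\omega,\phi$ are random and unobserved.

Let $(\omega',\phi')$ be an independent copy of $(\omega,\phi)$, and put $y=\cos(\omega\cdot s+\phi)$ and $z=\cos(\omega'\cdot s+\phi')$. Gaussian integration shows that the chi-square divergence satisfies

$$1+\chi^2=\mathbb E_{\omega,\phi,\omega',\phi'}\{\mathbb E_s\,g_b(y,z)\}^n,$$

where

$$g_b(y,z)=\frac{1+b/2}{\sqrt{1+b}}\exp\Big\{\frac{b(1+b/2)yz-b^2(y^2+z^2)/4}{1+b}\Big\}.$$

With $p=yz$ and $q=1/8-p/2-(y^2+z^2)/4$, Taylor's formula gives, uniformly in $|y|,|z|\le1$,

$$g_b=1+bp+b^2(q+p^2/2)+b^3(-q+pq+p^3/6)+O(b^4).$$

If the two angles were independent and uniform, we would have $\mathbb Ep=\mathbb Ep^3=0$, $\mathbb Ep^2=1/4$ and $\mathbb Eq=\mathbb Epq=-1/8$. The coefficients of $b$, $b^2$ and $b^3$ are therefore trigonometric polynomials with no constant term. Their degree in each angle is at most three. Hence, for a universal $C_1\ge1$,

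$$\mathbb E_sg_b\le1+C_1bD+C_1b^4,\qquad D=\max_{(j,j')}\big|\mathbb E_se^{\mathrm i(j\omega+j'\omega')\cdot s}\big|,$$

where the maximum is over the 48 nonzero integer pairs with $|j|,|j'|\le3$.

Each $j\omega+j'\omega'$ is uniform modulo $2\pi$, so Parseval's identity gives $\mathbb ED^2\le48/M$. Since $0\le D\le1$, convexity gives $e^{C_1nbD}\le1+De^{C_1nb}$. Consequently

$$1+\chi^2\le e^{C_1nb^4}\big(1+7M^{-1/2}e^{C_1nb}\big).\tag{11}$$

*Step 2: many waves can be hidden.* In (1), take independent frequencies and

$$J=\lceil24C_1n\log n/\log M\rceil,$$

so that $\sqrt n\le J\le Cn$. Condition on amplitudes with $\max_jE_j\le3\log n$. Replace the waves one at a time by independent white noises with variances $E_j/(2J)$.

At each replacement the existing noise has variance at least $1/2$. After rescaling, (11) applies with $b\le6\log n/J$, for which $C_1nb\le\frac14\log M$. Given the sites, the remaining waves are independent of the part being replaced, so adding them cannot increase total variation. The accumulated distance is at most

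$$CJ\Big(\frac{\sqrt n\log^2n}{J^2}+M^{-1/8}\Big)\le C\Big(\frac{\log n\log M}{\sqrt n}+n^{-1/8}\Big)=o(1).$$

Thus, jointly with the sites, the observations of $A$ are within $o(1)$ in total variation of white noise with variance

$$\theta(E)=\frac12+\frac1{2J}\sum_jE_j.$$

*Step 3: the target stays near zero.* Let $W'$ be an independent standard white noise. Put $X=(A+W')/\sqrt2$ and $Y=(A-W')/\sqrt2$. For fixed frequencies, this field satisfies (A1), $\Gamma(k)$ is nonsingular for $k\ne0$, and

$$\rho_w=\frac{\theta_w-1}{\theta_w+1},\qquad\theta_w=1-\frac1{2J}\sum_j\sum_ew_e\cos(\omega_j\cdot k_e).$$

With probability at least $1-n^4/M-1/n$, the vectors $\pm k_e$ are all distinct and nonzero, and $\sum_ew_e^2\le C_0/n$. Given such sites, $\theta_w-1$ has mean zero and variance $\sum_ew_e^2/(8J)$. Therefore $\sqrt J\rho_w\to0$ in probability. Note that $\rho_w$ is independent of the amplitudes.

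*Step 4: short intervals miss the target.* Put $y_\alpha=\frac12\sqrt{\log(1/\alpha)}\ge3/4$ and $\ell=y_\alpha/(12\sqrt J)$. Suppose that an honest $I$ has $\mathbb E|I|\le\ell/20$ for every white noise. Consider the event

$$\mathcal E=\Big\{\max_jE_j\le3\log n,\quad J+y_\alpha\sqrt J\le\sum_jE_j\le3J\Big\}.$$

Since $y_\alpha=o(J^{1/6})$, Cramér's moderate deviation theorem gives $P(\sum_jE_j\ge J+y_\alpha\sqrt J)=(1+o(1))P(\xi>y_\alpha)$. The other two requirements fail with probability $O(n^{-1/2})$. By (G4), $P(\mathcal E)\ge(1-o(1))\alpha^{1/4}/4$.

For amplitudes in $\mathcal E$, replace $A$ by white noise with variance $\theta(E)\in[1,2]$. The codispersion becomes $\{\theta(E)-1\}/\{\theta(E)+1\}\ge2\ell$. With probability at least $1-\alpha-1/20\ge0.85$, the interval covers this value and has length at most $\ell$. It then lies in $[\ell,1]$.

By Step 2, $I\subset[\ell,1]$ with conditional probability at least $0.85-o(1)$ for the field with waves. By Step 3, $\rho_w<\ell$ with probability $1-o(1)$. The noncoverage probability, averaged over the frequencies, is therefore at least

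$$(0.85-o(1))\,\alpha^{1/4}/4.$$

For large $n$ this exceeds $\alpha$, since $\alpha^{3/4}\le0.18$. This contradicts honesty. Hence $\mathcal L\ge\ell/20$, which proves the lower bound in (i).

*Step 5: sites in a solid cube.* Define $M$ by $\log M=\sqrt n/\log^2n$, and take the frequencies uniform on $[-\varpi,\varpi]^d$. For fixed $n$, let $\varpi\to\infty$. By the Riemann-Lebesgue lemma, $\mathbb ED^2\to0$, so (11) holds for large $\varpi$. The vectors $\pm k_e$ are almost surely distinct and nonzero, so the conditional mean and variance in Step 3 converge to the values used there. Steps 2–4 thus apply for sufficiently large $\varpi$, and give $\mathcal L\ge c\,n^{-1/4}(\log n)^{-3/2}$. ∎

### Proof of Corollary 6.1

Here $t=\log(12p/\alpha)=O(\log n)$, so $m\ge4t^2$ for large $n$. Theorem 3.3 and a union bound give simultaneous coverage. In (2), we have $\Lambda/\log m\le10A_0/\varepsilon$. If $\nu_*\ge n^\varepsilon$, the second term divided by $\sqrt{t/\nu_*}$ is at most $CA_0^2\,n^{-\varepsilon/20}(\log n)^{5/2}$, which is bounded in $n$. ∎
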